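# The Gradient Complexity of Regularized Markov Decision Processes: Optimality of Policy Mirror Descent and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradients of a smooth convex regularizer are needed to solve a discounted Markov decision process. Let $L$ and $\mu$ be the smoothness and strong convexity parameters, $\gamma$ the discount factor, $\epsilon$ the accuracy, and $\kappa=L/\max\{\mu,(1-\gamma)\epsilon\}$. The answer is
$$\min\big\{\kappa,\ \sqrt{\kappa/(1-\gamma)}\big\}.$$
The lower bound holds for all randomized algorithms, including those that know the transition kernel and can solve auxiliary decision processes for free. It shows that Lan's gradient complexity for policy mirror descent is optimal when $\kappa\ge1/(1-\gamma)$. For smaller $\kappa$ that bound can be improved, but Nesterov acceleration is impossible, although it applies to the regularizer at each single state. We also show that the rate $\gamma^T$ is optimal among all algorithms that access a general convex regularizer through $T$ rounds of exact prox-mappings.

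## 1 Introduction

We consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $\mathcal P$, cost $c$ and discount factor $\gamma\in(0,1)$. Write $H:=1/(1-\gamma)$. Following Lan [15], the value of a policy $\pi$ includes a convex regularizer:
$$V^\pi(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+h_{s_t}(\pi(\cdot|s_t))\big)\ \Big|\ s_0=s\Big].$$
Let $\pi^*$ be an optimal policy and $V^*$ its value. A policy is *$\epsilon$-optimal* if $V^\pi(s)-V^*(s)\le\epsilon$ for all $s$. We take
$$h_s(p)=\phi_s(p)+\mu\,\mathrm{KL}(p\|\pi_0),\qquad\mu\ge0,$$
where $\pi_0$ is uniform. Except in Section 4, each $\phi_s$ is convex and $L$-smooth on the simplex:
$$0\le\phi_s(p)-\phi_s(q)-\langle\nabla\phi_s(q),p-q\rangle\le\tfrac L2\|p-q\|_1^2.\tag{1.1}$$
The entropy term is kept separate because it is not smooth.

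The functions $\phi_s$ form a black box, and all other data are known. In one *gradient evaluation*, an algorithm submits a policy $\pi$ and receives the value and gradient of $\phi_s$ at $\pi(\cdot|s)$ for every state $s$. All other computation is free.

Lan [15, Section 6] introduced the number of such evaluations as a complexity measure. He solves the subproblems of policy mirror descent (PMD) by accelerated gradient descent, using $\tilde{\mathcal O}(\sqrt{HL/\mu})$ evaluations when $\mu>0$ and $\tilde{\mathcal O}(H\sqrt{L/\epsilon})$ when $\mu=0$. With
$$\kappa:=\frac{L}{\max\{\mu,\ \epsilon/H\}},$$
both bounds read $\tilde{\mathcal O}(\sqrt{H\kappa})$. An MDP with one state, however, needs only $\tilde{\mathcal O}(\sqrt\kappa)$ evaluations. The extra factor $\sqrt H$ comes from restarting the accelerated method in every outer iteration. Does it belong to the method or to the problem?

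The earlier work known to us does not decide this. Further analyses of PMD [4, 24, 25] count outer iterations. Known lower bounds on that count apply to restricted families of methods: fixed-point iterations under a span condition [11, 16], or PMD with arbitrary stepsizes [14]. These families exclude an algorithm that builds a model of the regularizer and solves the resulting MDP exactly. The general lower bounds of Guzmán and Nemirovski [12] correspond to a single state and give only about $\sqrt\kappa$. Acceleration is known to fail under *relative* smoothness [9], including smoothness relative to the entropy [1]. Those results concern larger function classes than (1.1), where acceleration is available.

We establish three results.

First, we prove that every randomized algorithm needs $\tilde\Omega(\min\{\kappa,\sqrt{H\kappa}\})$ gradient evaluations (Theorem 3). This is the main result. The error appears at every state, so the bound applies to any weighting of the states, including the stationary distribution of $\pi^*$ used in [15].

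Second, we match this bound in the maximum norm (Theorem 1). This improves the order of Lan's bound when $\kappa\ll H$. For $\mu=0$, the optimal error after $T$ evaluations is therefore as follows, up to logarithmic factors.

| | $T\le H$ | $T\ge H$ |
|---|---|---|
| one state | $HL/T^2$ | $HL/T^2$ |
| general MDP | $HL/T$ | $H^2L/T^2$ |

Third, we show that no algorithm using $T$ rounds of exact prox-mappings of a general convex regularizer can beat the rate $\gamma^T$ (Theorem 2). No span condition is imposed, and many queries per state are allowed in each round.

The upper bounds combine known methods, credited where they are used. The lower bounds draw on pointer chasing [22], on the round-by-round simulation arguments of parallel optimization [7, 19], and on locally smoothed maxima of affine functions [12, 20]. The new step is to combine these ideas in an MDP with known transitions, so that the cost of following a path multiplies the cost of smooth minimization.

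Section 2 collects two basic relations, and Section 3 proves the upper bounds. Section 4 treats prox-mappings and introduces the hidden-path construction in its simplest form. Section 5 proves the main lower bound, and Section 6 closes with some remarks.

### 1.1 Notation and terminology

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Inequalities between vectors or matrices are entrywise. For policies, $\mathrm{KL}(\pi\|\pi')$ is the vector of divergences indexed by states. We use Pinsker's inequality $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ without comment. The symbol $\mathcal O$ hides absolute constants only, and a tilde also hides logarithmic factors.

The transition matrix of $\pi$ is $\mathcal P^\pi$. The matrix $R^\pi:=(I-\gamma\mathcal P^\pi)^{-1}$ satisfies $R^\pi\ge I$ and has row sums $H$.

## 2 Performance Difference and Inexact Prox-mappings

For $V\in\mathbb R^{\mathcal S}$ define
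$$F_V(s,p):=\sum_ap_a\Big[c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V(s')\Big]+h_s(p),$$
and let $F_V(\pi)$ be the vector with entries $F_V(s,\pi(\cdot|s))$. Bellman's equation [10, 23] says that $\pi^*(\cdot|s)$ minimizes $F_{V^*}(s,\cdot)$, with minimum $V^*(s)$. We use the following form of the performance difference lemma (cf. [15, Lemma 2]).

**Lemma 1.** *For every policy $\pi$ and vector $V$, we have $V^\pi-V=R^\pi[F_V(\pi)-V]$.*

*Proof.* Since $V^\pi=F_{V^\pi}(\pi)=F_V(\pi)+\gamma\mathcal P^\pi(V^\pi-V)$, it suffices to subtract $V$ and solve. ∎

The next lemma is a standard guarantee for Nesterov's method. A close variant appears in [15, Section 6.1], and Appendix A gives a proof.

**Lemma 2.** *Let $\Phi=\phi+\chi$, where $\phi$ satisfies (1.1) and $\chi(p)$ is a known affine function plus $\nu\sum_ap_a\log p_a$, with $\nu>0$. For any $\zeta>0$, using $\mathcal O\big((1+\sqrt{L/\nu})\log(2+L/\zeta)\big)$ gradients of $\phi$, one can find points $y$ and $x>0$ of the simplex such that*
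$$\Phi(y)+\nu\,\mathrm{KL}(p\|x)\le\Phi(p)+\zeta\qquad\text{for all }p.$$

We always run this method at all states simultaneously, so the same count bounds the number of gradient evaluations.

## 3 Upper Complexity Bounds

### 3.1 Linearized planning

The first method solves one known MDP per gradient evaluation.

> **Algorithm 1.** For $k=0,1,\dots$, let $\pi_{k+1}$ be the optimal policy of the MDP in which each $\phi_s$ is replaced by
> $$\hat\phi_s(p):=\phi_s(q)+\langle\nabla\phi_s(q),p-q\rangle+L\,\mathrm{KL}(p\|q),\qquad q=\pi_k(\cdot|s).$$

In terms of occupancy measures, this is the Bregman gradient method [3, 17] in the conditional-entropy geometry of [21].

**Proposition 1.** *Let $\Delta_k:=R^{\pi^*}\mathrm{KL}(\pi^*\|\pi_k)$. Algorithm 1 satisfies*
$$V^{\pi_{k+1}}-V^*+(L+\mu)\Delta_{k+1}\le L\Delta_k.\tag{3.1}$$
*Consequently, for $k\ge1$,*
$$V^{\pi_k}-V^*\le HL\log|\mathcal A|\,\min\Big\{\tfrac1k,\ \big(\tfrac L{L+\mu}\big)^{k-1}\Big\}.$$

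*Proof.* Use hats for the MDP solved in step $k$. By (1.1),
$$\phi_s\le\hat\phi_s\le\phi_s+L\,\mathrm{KL}(\cdot\|\pi_k(\cdot|s)).$$
The function $\hat F_{\hat V^*}(s,\cdot)$ is affine plus $L+\mu$ times the negative entropy. Hence
$$\hat F_{\hat V^*}(\pi^*)-\hat V^*=(L+\mu)\mathrm{KL}(\pi^*\|\pi_{k+1}).$$
Lemma 1 now gives
$$V^{\pi_{k+1}}\le\hat V^*=\hat V^{\pi^*}-(L+\mu)\Delta_{k+1}\le V^*+L\Delta_k-(L+\mu)\Delta_{k+1},$$
which is (3.1). The geometric bound follows from (3.1) and $\Delta_0\le H\log|\mathcal A|$. The bound with $1/k$ follows by summing (3.1), since $V^{\pi_{k+1}}\le\hat V^*\le\hat V^{\pi_k}=V^{\pi_k}$. ∎

### 3.2 Inexact policy mirror descent

For ill-conditioned problems we use Lan's inexact PMD [15, Section 6.2]. The analysis below is his, adapted to the maximum norm.

> **Algorithm 2.** Set $\lambda=\mu H$, and obtain $\pi_1=v_1$ from one step of Algorithm 1. For $k=1,2,\dots$, compute $V^{\pi_k}$ using one evaluation. Then, at each state $s$, apply Lemma 2 with accuracy $\zeta$ to
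> $$F_{V^{\pi_k}}(s,p)+\lambda\,\mathrm{KL}(p\|v_k(\cdot|s)),$$
> and set $(\pi_{k+1}(\cdot|s),v_{k+1}(\cdot|s))=(y,x)$.

**Proposition 2.** *Suppose that $0<\mu H\le L$ and $0<\epsilon\le L$. With $\zeta=\epsilon/(16H^3)$, Algorithm 2 finds an $\epsilon$-optimal policy within*
$$\mathcal O\Big(\sqrt{HL/\mu}\,\log^2\frac{4HL\log(2|\mathcal A|)}{\epsilon}\Big)$$
*gradient evaluations.*

*Proof.* Write $\nu=\lambda+\mu$, $F_k=F_{V^{\pi_k}}$, $E_k=V^{\pi_k}-V^*$ and $D_k=\mathrm{KL}(\pi^*\|v_k)$. By Lemma 2, every policy $\pi$ satisfies
$$F_k(\pi_{k+1})-F_k(\pi)+\lambda\mathrm{KL}(\pi_{k+1}\|v_k)+\nu\mathrm{KL}(\pi\|v_{k+1})\le\lambda\mathrm{KL}(\pi\|v_k)+\zeta.\tag{3.2}$$
Taking $\pi=\pi_{k+1}$ gives $\nu\mathrm{KL}(\pi_{k+1}\|v_{k+1})\le\zeta$. Taking $\pi=\pi_k$ then gives $a_k:=F_k(\pi_{k+1})-V^{\pi_k}\le2\zeta$. By Lemma 1 and $R^{\pi_{k+1}}\ge I$,
$$E_{k+1}-E_k=R^{\pi_{k+1}}(a_k-2\zeta)+2H\zeta\le a_k-2\zeta+2H\zeta.$$
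Lemma 1 also gives $F_k(\pi^*)-V^{\pi_k}=-(I-\gamma\mathcal P^{\pi^*})E_k$. Thus (3.2) with $\pi=\pi^*$ yields
$$E_{k+1}+\nu D_{k+1}\le\gamma\mathcal P^{\pi^*}E_k+\lambda D_k+2H\zeta.$$

Let $\rho=1-1/(2H)$ and $G=(I-\frac\gamma\rho\mathcal P^{\pi^*})^{-1}$. Then $G\ge I$, its row sums are at most $2H$, and $\gamma G\mathcal P^{\pi^*}=\rho(G-I)\le\rho G$. Also $\lambda\le\rho\nu$. Hence $Y_k:=G(E_k+\nu D_k)$ satisfies $Y_{k+1}\le\rho Y_k+4H^2\zeta$.

By (3.1) and $\lambda\le L$, we have $E_1+\nu D_1\le HL\log|\mathcal A|$. Therefore
$$E_k\le Y_k\le2H^2L\log|\mathcal A|\,\rho^{k-1}+8H^3\zeta.$$
So $\mathcal O(H\log(4HL\log(2|\mathcal A|)/\epsilon))$ iterations suffice. By Lemma 2, each costs $\mathcal O(\sqrt{L/(\mu H)}\log(4HL/\epsilon))$ evaluations. ∎

### 3.3 Overall complexity

Regularized policy iteration converges quadratically near the optimum, as shown for the entropy in [4]. We use it as a final phase, which removes the horizon from the coefficient of $\log(1/\epsilon)$.

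**Theorem 1.** *Let*
$$\bar\mu=\max\Big\{\mu,\frac{\epsilon}{2H\log|\mathcal A|}\Big\},\qquad\bar\kappa=\max\Big\{1,\frac L{\bar\mu}\Big\},\qquad\Lambda=\log\big(4H\bar\kappa\log(2|\mathcal A|)\big).$$
*A deterministic algorithm finds an $\epsilon$-optimal policy within*
$$\mathcal O\Big(\min\big\{\bar\kappa\Lambda,\ \sqrt{H\bar\kappa}\,\Lambda^2\big\}+\sqrt{\bar\kappa}\,\log(2+\mu/\epsilon)\Big)$$
*gradient evaluations.*

*Proof.* Replace $\mu$ by $\bar\mu$ and the smoothness bound $L$ by $\bar\kappa\bar\mu$. Every value increases by an amount in $[0,\epsilon/2]$, so it suffices to solve the new problem to accuracy $\epsilon/2$.

Put $x_j=(4H\bar\kappa)^{-2^j}$ and $e_j=\bar\mu x_j/(4H)$. Propositions 1 and 2 give an $e_0$-optimal policy within the first term of the bound. Proposition 2 is needed only when $\bar\kappa\ge H$.

Given an $e_j$-optimal policy $\pi$, use Lemma 2 to minimize $F_{V^\pi}(s,\cdot)$ to accuracy $\zeta_j=e_j^2/\bar\mu$ at each state. Call the result $\pi^+$. Fix a state and set
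$$g=F_{V^*}(s,\pi^+(\cdot|s))-V^*(s),\qquad r=\|\pi^+(\cdot|s)-\pi^*(\cdot|s)\|_1.$$
Strong convexity gives $g\ge\bar\mu r^2/2$. Comparing $F_{V^\pi}$ with $F_{V^*}$ gives
$$g\le\zeta_j+e_jr\le\zeta_j+g/2+e_j^2/\bar\mu.$$
Thus $g\le4e_j^2/\bar\mu$, and $\pi^+$ is $e_{j+1}$-optimal by Lemma 1.

Since $\bar\kappa\bar\mu/\zeta_j\le x_j^{-4}$, this step costs $\mathcal O(\sqrt{\bar\kappa}\log(1/x_j))$ evaluations. These bounds double with $j$. A step is taken only if $e_j>\epsilon/2$, which implies $1/x_j\le2+\mu/\epsilon$. Summing gives the second term. ∎

## 4 A Lower Bound for Exact Prox-mappings

In this section $\mu=0$, and the $\phi_s$ are convex but need not be smooth. An algorithm works in rounds and may make $M$ queries at every state in each round. There are two kinds of query.

- A *first-order query* names a point $p$ of the simplex.
- A *prox query* names $g\in\mathbb R^{\mathcal A}$ and $\eta\in(0,\infty]$. Its point $p$ is the minimizer of $\langle g,p\rangle+\phi_s(p)+\eta^{-1}\mathrm{KL}(p\|\pi_0)$, with ties broken by maximum entropy.

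The reply is the point $p$, together with the value and subdifferential of $\phi_s$ there. Any prox-center can be absorbed into $g$, so this model includes PMD, value iteration and policy iteration.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $T,M\ge1$. For every randomized algorithm with $T$ rounds there is an instance with $\mathcal O(MT^4)$ states, $\mathcal O(MT^3)$ actions and $\|V^{\pi_0}-V^*\|_\infty\le H$ on which, with probability at least $3/4$, the output $\hat\pi$ satisfies*
$$\|V^{\hat\pi}-V^*\|_\infty\ge\tfrac12\gamma^{T+2}H.$$

*Proof.* We use a random instance. By averaging, it suffices to treat deterministic algorithms.

*The instance.* Let $n=T+2$, $\theta=1/(2n)$ and $B=8Mn^3$. The states are the pairs $(i,\xi)$ with $0\le i\le n$ and $\xi\in[B]$. For $i\ge1$, action $b\in[B]$ leads from $(i,\xi)$ to $(i-1,b)$ at zero cost. The states $(0,\xi)$ are absorbing and unregularized, with cost $0$ if $\xi=1$ and cost $1$ otherwise.

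Set $\xi_0=\xi_n=1$, and draw $\xi_1,\dots,\xi_{n-1}$ independently and uniformly from $[B]$. Call action $\xi_{i-1}$ at state $(i,\xi_i)$ the $i$th *path edge*. Path edges are *open*, and all other actions are *closed*. For states with $i\ge1$ put
$$\phi_s(p)=H\sum_{b\text{ closed at }s}\max\{p_b-\theta,0\}.\tag{4.1}$$
The uniform policy pays no regularizer, so $0\le V^*\le V^{\pi_0}\le H$. Following the path shows that $V^*(n,1)=0$.

*What the algorithm learns.* If the point of a query has $p_b<\theta$, then opening $b$ does not change $\phi_s$ near that point, and so it does not change the reply. For a prox query this uses the fact that local solutions of convex problems are global, which also covers the tie-breaking rule.

Regard the output as a first-order query in round $T+1$. Consider a fictitious run in which round $t$ is answered with only path edges $1,\dots,t$ open. Its round-$t$ query points in the layers $i>t$ depend only on $\xi_0,\dots,\xi_{t-1}$.

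For $i>t$, the action $\xi_{i-1}$ is uniform and independent of these points and of $\xi_i$. A given query at $(i,\xi_i)$ therefore has $p_{\xi_{i-1}}\ge\theta$ with probability at most $1/(\theta B)$. With probability at least $1-Mn^2/(\theta B)=3/4$, this never happens. By induction on $t$, the real and fictitious runs then coincide, and $\hat\pi(\xi_{n-1}|(n,1))<\theta$.

*The value of the output.* Fix such an instance and run $\hat\pi$ from $(n,1)$. For $i<n$, let $G_i$ be the event of visiting $(i,\xi_i)$, and let $G_n=\emptyset$. Let $X_i$ be the expected regularizer paid in layer $i$, and $X=\sum_iX_i$. Then
$$\Pr(G_{i-1}\setminus G_i)\le\theta+X_i/H.$$
This follows from (4.1) for $i<n$ and from the previous paragraph for $i=n$. Hence $\Pr(G_0)\le\frac12+X/H$, and
$$V^{\hat\pi}(n,1)\ge\gamma^n\big[X+H(1-\Pr(G_0))\big]\ge\tfrac12\gamma^nH.\qquad∎$$

Policy iteration from $\pi_0$ has error at most $\gamma^TH$ after $T$ steps [10]. Theorem 2 is therefore sharp up to a factor that does not depend on $T$.

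## 5 A Lower Bound for Gradient Evaluations

Informally, merely smoothing the hinge in (4.1) is not enough. A smooth penalty charges only about $Lp_b^2$ for a small mass $p_b$, so a policy can return to the path cheaply, a little in each layer. We make two changes. Each state name is spelled out in several digits, so that the probability of returning is a product. Each digit is also guarded by a smooth minimization problem, so that testing even a known digit takes many evaluations.

### 5.1 Smooth locks

We need a smooth maximum that ignores entries far below the largest one. The idea is that of the local smoothing in [12]. Fix $N\ge3$ and $\delta>0$, and let $r=1+1/\log N$. For a list $v$ of at most $N$ numbers define
$$\operatorname{smax}(v):=\max\Big\{\langle y,v\rangle+\tfrac\delta2\big(1-\|y\|_r^2\big):\ y\ge0,\ \textstyle\sum_iy_i=1\Big\}.$$
Call entry $i$ *active* if $v_i\ge\max_jv_j-\delta$.

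**Lemma 3.** *(a) The function $\operatorname{smax}$ is convex, is at least $\max_iv_i$, and is $(e^2\log N/\delta)$-smooth in the norm $\|\cdot\|_\infty$.*

*(b) Deleting entries that are inactive at $v$ does not change $\operatorname{smax}$ in a neighborhood of $v$. If only one entry is active, then $\operatorname{smax}(v)$ equals that entry.*

*Proof.* (a) Convexity is clear, and the lower bound follows by taking $y$ to be a vertex. The function $\frac12\|y\|_r^2$ is $(r-1)$-strongly convex in $\|\cdot\|_r$ for $1<r\le2$ [2]. In dimension at most $N$ we have $\|y\|_r\ge\|y\|_1/e$. Thus $\operatorname{smax}$ is the conjugate of a function that is $\delta/(e^2\log N)$-strongly convex in $\|\cdot\|_1$, which gives the smoothness.

(b) On the simplex, the partial derivatives $\|y\|_r^{2-r}y_i^{r-1}$ of $\frac12\|y\|_r^2$ lie in $[0,1]$. The optimality conditions therefore force the maximizer to be supported on active entries. Inactive entries remain inactive near $v$. ∎

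Let $d$ be a power of two, and let $Z\subset\{\pm1\}^d$ consist of the columns of a $d\times d$ Hadamard matrix and their negatives. The action set is $\mathcal A=[B]\times Z$, and we call $b$ the *digit* of the action $(b,z)$. For a distribution $p$ on $\mathcal A$ put
$$p_b=\sum_zp(b,z),\qquad x_b=\sqrt d\,\sum_zp(b,z)\,z\in\mathbb R^d.$$
Then $\|x_b\|_\infty\le\sqrt d\,p_b$. Moreover, every $x\in[-1,1]^d$ equals $x_b$ for some $p$ with $p_b=1$. Indeed, the coefficients of $x/\sqrt d$ in the Hadamard basis have $\ell_2$-norm at most $1/\sqrt d$, hence $\ell_1$-norm at most $1$. Any remaining mass can be split equally between $z$ and $-z$.

Set
$$\delta=\frac1{8d},\qquad N=B(d+1)+1,\qquad W=\frac{L}{32e^2d^2\log N},\qquad U=\Big\{\tfrac14+2\delta j:\ 0\le j<d\Big\}.$$
Note that $\max U=\frac12-2\delta$.

A *lock* is a pair $(s,b)$ of a state and a digit. It is either open or closed, and it carries a *key* $(\sigma_i,u_i)_{i\in[d]}\in(\{\pm1\}\times U)^d$. We define $\phi_s(p)$ to be $W$ times the smooth maximum of the following affine *pieces*:

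- the constant $0$;
- for each digit $b$, the $d$ *key pieces* $p_b+\sigma_ix_{b,i}-u_i$, formed with the key of $(s,b)$;
- for each digit $b$ whose lock is closed, the *closing piece* $p_b-\frac12$.

We say that $p$ *touches* the lock $(s,b)$ if $p_b\ge1/(16\sqrt d)$. Thus $p$ touches at most $16\sqrt d$ locks at $s$. A vector $x$ *guesses* a key if $\sigma_ix_i<0$ for all $i$.

**Lemma 4.** *The function $\phi_s$ satisfies (1.1) and has the following properties.*

*(a) It is nonnegative, and $\phi_s(p)\ge W(p_b-\frac12)$ if $(s,b)$ is closed.*

*(b) All pieces of an untouched lock are inactive. If $p$ touches no lock, then $\phi_s(p)=0$.*

*(c) If $(s,b)$ is open, then $\phi_s(p)=0$ for some $p$ with $p_b=1$.*

*(d) If the closing piece of $(s,b)$ is active at $p$, then $x_b$ guesses its key.*

*Proof.* Every piece is $2\sqrt d$-Lipschitz in $\|\cdot\|_1$. By Lemma 3(a), the smoothness constant of $\phi_s$ is at most $W\cdot4d\cdot e^2\log N/\delta=L$, and (a) holds.

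The pieces of an untouched lock are less than $\frac18-\frac14\le-\delta$. Since the constant piece is $0$, this gives (b).

For (c), take $p_b=1$ and $x_b=-\sigma$. The key pieces of $b$ equal $-u_i<-\delta$, and no other lock is touched. Only the constant piece is active.

For (d), activity implies $p_b+\sigma_ix_{b,i}-u_i\le p_b-\frac12+\delta$ for each $i$. Hence $\sigma_ix_{b,i}\le-\delta$. ∎

The next lemma shows that a key is hard to guess, even for a randomized method.

**Lemma 5.** *Let a key be drawn uniformly at random. A player adaptively submits vectors $x^1,x^2,\ldots\in\mathbb R^d$. The reply to $x$ is the list of all triples $(i,\sigma_i,u_i)$ such that*
$$\sigma_ix_i-u_i\ge\max_j(\sigma_jx_j-u_j)-\delta.$$
*If $\tau\le d/4$, the probability that one of $x^1,\dots,x^\tau$ guesses the key is at most $(2d^2)^\tau(3/4)^d$.*

*Proof.* We may assume that the player is deterministic. Fix $t\le\tau$. We encode each key guessed by $x^t$ by recording the following data.

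1. For every step $j<t$, one triple that attains the maximum in that step. There are at most $(2d^2)^{t-1}$ choices.
2. For every index $i$ that appears in a reply before step $t$, the first such step and the sign $\sigma_i$. For every other index, the offset $u_i$. There are at most $(2\tau+d)^d\le(3d/2)^d$ choices.

These data determine the key. Suppose that the first $j-1$ replies have been recovered, where $j<t$. Then $x^j$ is known, and item 1 gives the maximum $m_j$ in step $j$. If index $i$ first appears in step $j$, then $\sigma_i$ is recorded and
$$u_i\in[\sigma_ix^j_i-m_j,\ \sigma_ix^j_i-m_j+\delta].$$
This interval contains only one point of $U$, so $u_i$ is determined. For an index that appeared earlier, the triple is known, and we can test whether it belongs to the reply. Thus reply $j$ is recovered.

By induction we recover $x^t$, and $x^t$ determines all the remaining signs. So $x^t$ guesses at most $(2d^2)^{t-1}(3d/2)^d$ of the $(2d)^d$ keys. Summing over $t\le\tau$ proves the claim. ∎

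### 5.2 The hard decision process

Assume that $H\ge40$ and $T\ge2$. Let $n$ be the largest integer in $[2,T+2]$ for which
$$m:=\lceil\log_2(2n)\rceil\quad\text{and}\quad K:=nm+1\quad\text{satisfy}\quad K\le H/8.$$
The value $n=2$ always qualifies. Put $\tau=\lceil(T+1)/(n-1)\rceil$.

Let $d$ be the smallest power of two that is at least $C\tau\log T$. Since $\tau\le T+1$ and $K=\mathcal O(T\log T)$, a sufficiently large absolute constant $C$ ensures that
$$\tau\le d/4\qquad\text{and}\qquad K(2d^2)^\tau(3/4)^d\le\tfrac18.\tag{5.1}$$
Finally, put $B=128\lceil\sqrt d\rceil K(T+1)$.

*States and transitions.* An *address* is a word in $[B]^m$, and $\mathbf 1$ denotes the all-ones address. The states of *stage* $i\in[n]$ are the triples $(i,\xi,w)$, where $\xi$ is an address and $w$ is a word of length less than $m$. An action with digit $b$ leads from $(i,\xi,w)$ to
$$(i,\xi,wb)\quad\text{if }|w|<m-1,\qquad\qquad(i-1,wb,\emptyset)\quad\text{if }|w|=m-1.$$
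These states have $c=0$ and carry the regularizers of Section 5.1.

The remaining states $(0,\xi,\emptyset)$ have $\phi_s=0$. Their cost is $0$ if $\xi=\mathbf 1$ and $W$ otherwise. From these states every action leads to $s_\circ:=(n,\mathbf 1,\emptyset)$.

Every trajectory thus reaches $s_\circ$ within $K$ steps and then returns to it every $K$ steps. We have $|\mathcal A|=2dB=T^{\mathcal O(1)}$ and $|\mathcal S|\le(n+1)B^{2m}=T^{\mathcal O(\log T)}$.

*Hidden data.* Set $\xi_0=\xi_n=\mathbf 1$. Draw the addresses $\xi_1,\dots,\xi_{n-1}$ and the keys of all locks independently and uniformly. Writing $\xi_{i-1}=b_1\cdots b_m$, the *path locks of stage $i$* are
$$\big((i,\xi_i,b_1\cdots b_{l-1}),\ b_l\big),\qquad l\in[m].$$
The $nm$ path locks are open, and all other locks are closed. Neither $\mathcal P$ nor $c$ depends on the hidden data.

**Lemma 6.** *Fix the hidden data. If a policy $\pi$ touches no path lock of stage $n$, then*
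$$V^\pi(s)-V^*(s)\ge H\Big(\frac W{4K}-\mu\log|\mathcal A|\Big)\qquad\text{for every }s.$$

*Proof.* Run $\pi$ for $K$ steps from $s_\circ$. For $i<n$, let $G_i$ be the event of visiting $(i,\xi_i,\emptyset)$, and let $G_n=\emptyset$. Let $X_{i,l}$ be the expected value of $\phi$ paid at the $l$th step of stage $i$, and let $X$ be the sum of all the $X_{i,l}$.

Fix $i\in[n]$. Let $q_l$ be the probability that $G_i$ fails and the first $l$ digits chosen in stage $i$ agree with $\xi_{i-1}$. On this event, for $l<m$, let $s$ be the current state, $p=\pi(\cdot|s)$, and $b$ the next digit of $\xi_{i-1}$.

If $i<n$, the lock $(s,b)$ is closed. If $i=n$, it is untouched. In both cases Lemma 4(a) gives $p_b\le\frac12+\phi_s(p)/W$. Therefore $q_{l+1}\le q_l/2+X_{i,l+1}/W$, and
$$\Pr(G_{i-1}\setminus G_i)=q_m\le2^{-m}+\frac1W\sum_lX_{i,l}.$$
Summing over $i$ gives $\Pr(G_0)\le\frac12+X/W$. The expected undiscounted cost of one cycle is thus at least
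$$X+W(1-\Pr(G_0))\ge W/2.$$
All costs are nonnegative. Using $1-\gamma^K\le K/H$ and $\gamma^{2K}\ge1-2K/H\ge\frac34$, we obtain, for every $s$,
$$V^\pi(s)\ge\gamma^KV^\pi(s_\circ)\ge\frac{\gamma^{2K}W}{2(1-\gamma^K)}\ge\frac{3WH}{8K}.$$

For comparison, take the policy that uses the point from Lemma 4(c) at states with a path lock and is uniform elsewhere. The uniform distribution touches no lock, so this policy never pays $\phi$. It pays the cost $W$ at most once, because it stays on the path after reaching $s_\circ$. Hence
$$V^*(s)\le W+\mu H\log|\mathcal A|\le\frac{WH}{8K}+\mu H\log|\mathcal A|.$$
Subtracting proves the lemma. ∎

### 5.3 The complexity bound

**Lemma 7.** *Consider a deterministic algorithm that makes at most $T$ gradient evaluations. With probability at least $3/4$ over the hidden data, its output touches no path lock of stage $n$.*

*Proof.* We may assume that there are exactly $T$ evaluations, and we regard the output as query $T+1$. Assign query $t$ to *window* $j(t)=\lceil t/\tau\rceil$, so that $1\le j(t)\le n-1$.

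Consider a fictitious run in which query $t$ is answered as if only the path locks of stages $1,\dots,j(t)-1$ were open. The keys are unchanged. Query $t$ of this run is a function of the keys and of $\xi_0,\dots,\xi_{j(t)-1}$. We bound the probabilities of two events in this run.

*Event $\mathcal E_1$: some query $t$ touches a path lock of a stage $i>j(t)$.* Fix $t$ and such an $i$, and consider the $l$th path lock of that stage. Its digit is the $l$th digit of $\xi_{i-1}$. Since $j(t)\le i-1\le n-1$, this digit is uniform conditionally on the query and on the state of the lock. The lock is therefore touched with probability at most $16\sqrt d/B$. Hence
$$\Pr(\mathcal E_1)\le(T+1)K\cdot16\sqrt d/B\le\tfrac18.$$

*Event $\mathcal E_2$: for some path lock, one of the first $\tau$ queries that touch it guesses its key.* Condition on the addresses, fix a path lock $(s,b)$, and condition also on all the other keys. A player in Lemma 5 can then simulate the fictitious run. When the lock is untouched, its key is irrelevant by Lemma 4(b). When it is touched, the player submits $x_b$. The reply gives the largest key piece of this lock and every one of its key pieces that could be active. By Lemma 3(b), this determines $\phi_s$ near the query point. Lemma 5, a union bound and (5.1) give $\Pr(\mathcal E_2)\le\frac18$.

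Suppose that neither event occurs. The regularizer used to answer query $t$ differs from the true one only by the closing pieces of the path locks in stages $i\ge j(t)$. All of these pieces are inactive at the query:

- If $i>j(t)$, the lock is untouched, and Lemma 4(b) applies.
- If $i=j(t)$, the lock was not touched in any earlier window, so it has been touched at most $\tau$ times so far. The query either does not touch it or does not guess its key. Lemma 4(b) or 4(d) applies.

By Lemma 3(b), the two regularizers agree near every query point. By induction on $t$, the real and fictitious runs coincide. Since $j(T+1)<n$ and $\mathcal E_1$ does not occur, the output touches no path lock of stage $n$. ∎

Combining Lemmas 6 and 7 gives the main result.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge39/40$, $T\ge2$, $L>0$, $\mu\ge0$ and $\epsilon>0$ satisfy*
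$$\frac\epsilon H+\mu\log T\le\frac{c_0L}{\log^5T}\,\min\Big\{\frac1T,\ \frac H{T^2}\Big\}.\tag{5.2}$$
*Then for every randomized algorithm that makes at most $T$ gradient evaluations, there is an instance satisfying (1.1), with $T^{\mathcal O(1)}$ actions and $T^{\mathcal O(\log T)}$ states, on which the output $\hat\pi$ satisfies*
$$\Pr\big\{V^{\hat\pi}(s)-V^*(s)>\epsilon\ \text{ for all }s\in\mathcal S\big\}\ge\tfrac34.$$

*Proof.* Apply Lemma 7 to each value of the random seed and average. For some fixed choice of the hidden data, the output satisfies the hypothesis of Lemma 6 with probability at least $3/4$.

It remains to estimate $W/K$. We have $K=\mathcal O(n\log T)$ and $\tau=\mathcal O(T/n)$, so $K\tau^2=\mathcal O(T^2\log T/n)$. By the maximality of $n$, either $n=T+2$ or $H=\mathcal O(n\log T)$. In both cases
$$K\tau^2=\mathcal O\big(\max\{T,\ T^2/H\}\log^2T\big).$$
Since $d=\mathcal O(\tau\log T)$ and $\log N=\mathcal O(\log T)$, there is an absolute constant $c_1>0$ such that
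$$\frac WK=\frac{L}{32e^2Kd^2\log N}\ge\frac{c_1L}{\log^5T}\min\Big\{\frac1T,\ \frac H{T^2}\Big\}.$$
Finally, $\log|\mathcal A|=\mathcal O(\log T)$. For small enough $c_0$, condition (5.2) therefore makes the bound in Lemma 6 larger than $\epsilon$. ∎

We record three consequences.

First, when $\kappa$ exceeds an absolute constant, Theorem 3 shows that
$$\Omega\big(\min\{\kappa,\sqrt{H\kappa}\}/\log^6\kappa\big)$$
evaluations are necessary. This matches Theorem 1 up to logarithmic factors. In particular, the two gradient bounds of [15] are optimal up to such factors when $L/\mu\ge H$ and $\epsilon\le\mu H$, and when $\mu=0$ and $\epsilon\le L$, respectively.

Second, for $T\le H$ the unaccelerated Algorithm 1 is optimal up to logarithmic factors. No use of momentum, cutting planes or planning can give the single-state rate $HL/T^2$ for general MDPs.

Third, the proof of Lemma 7 shows that the real and fictitious regularizers agree in a neighborhood of every query. Theorem 3 therefore holds for any oracle whose reply depends only on the local behavior of $\phi_s$. It also holds when $\mathcal P$ must be learned from samples, since an algorithm that knows $\mathcal P$ can generate those samples itself.

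## 6 Concluding Remarks

Up to logarithmic factors, a regularized MDP requires $\min\{\kappa,\sqrt{\kappa/(1-\gamma)}\}$ gradient evaluations, where one evaluation covers all states. The horizon factor in the gradient complexity of policy mirror descent thus belongs to the problem. For $\mu>0$ it is a start-up cost: by Theorem 1, each further digit of accuracy costs only $\mathcal O(1+\sqrt{L/\mu})$ evaluations.

Two gaps remain. We have not determined the exact logarithmic factors. Also, the instances in Theorem 3 have quasi-polynomially many states, and we do not know whether polynomially many suffice for the same bound.

## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
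3. H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.
4. S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.* 70, 2022.
5. A. d'Aspremont, D. Scieur and A. Taylor. Acceleration methods. *Found. Trends Optim.* 5, 2021.
6. J. Diakonikolas and L. Orecchia. The approximate duality gap technique: a unified theory of first-order methods. *SIAM J. Optim.* 29, 2019.
7. J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21, 2020.
8. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
9. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194, 2022.
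10. M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
11. V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Oper. Res.* 71, 2023.
12. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
13. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
14. E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.
15. G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198, 2023.
16. J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
17. H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.
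18. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
19. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
20. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
21. G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
22. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
23. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
24. L. Xiao. On the convergence rates of policy gradient methods. *J. Mach. Learn. Res.* 23, 2022.
25. W. Zhan, S. Cen, B. Huang, Y. Chen, J. D. Lee and Y. Chi. Policy mirror descent for regularized reinforcement learning: a generalized framework with linear convergence. *SIAM J. Optim.* 33, 2023.

## Appendix A: Accelerated Solution of the Subproblems

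*Proof of Lemma 2.* We use Nesterov's estimate-sequence argument [13, 18]; see also [5, 6, 8]. Maintain a point $y$ and an affine function $\ell\le\phi$. Let $x$ minimize $\ell+\chi$ over the simplex, with minimum $\beta$. Then $x>0$ and
$$\Phi(p)\ge(\ell+\chi)(p)=\beta+\nu\,\mathrm{KL}(p\|x)\qquad\text{for all }p.$$
It therefore suffices to make $\Phi(y)-\beta\le\zeta$.

Start with $\ell$ equal to the tangent of $\phi$ at the uniform distribution, and with $y=x$. By (1.1), $\Phi(y)-\beta\le2L$.

Let $\theta=\min\{\frac12,\sqrt{\nu/(2L)}\}$, so that $L\theta^2\le(1-\theta)\nu$. In one step, compute the tangent $\ell_z$ of $\phi$ at $z=(1-\theta)y+\theta x$. Set $\ell^+=(1-\theta)\ell+\theta\ell_z$, which defines $x^+$ and $\beta^+$. Then set $y^+=(1-\theta)y+\theta x^+$.

Since $y^+-z=\theta(x^+-x)$, condition (1.1) and the convexity of $\chi$ give
$$\Phi(y^+)\le(1-\theta)\Phi(y)+\theta(\ell_z+\chi)(x^+)+L\theta^2\,\mathrm{KL}(x^+\|x).$$
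On the other hand,
$$\beta^+=(1-\theta)\big[\beta+\nu\,\mathrm{KL}(x^+\|x)\big]+\theta(\ell_z+\chi)(x^+).$$
Subtracting gives $\Phi(y^+)-\beta^+\le(1-\theta)(\Phi(y)-\beta)$. The gap after $t$ steps is thus at most $2L(1-\theta)^t$, which proves the lemma. ∎
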